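# Small Training Sets Allow Genetic Programming to Evolve Every Boolean Formula Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic programming (GP) judges programs by their behaviour on a training set. Lissovoi and Oliveto (2019) found small training sets on which simple GP systems evolve conjunctions exactly, and asked which other problems have such sets. We prove that every non-constant function with a polynomial-size formula has one, provided that the terminal set contains logarithmically many variables which the function ignores. The training set is static, correctly labelled and of polynomial size. With high probability it leads the unmodified RLS-GP\* algorithm, using AND, OR and all literals, from the empty tree to a program that is correct on every input. This takes polynomial time and space and needs no bloat control. Since the algorithm can only build polynomial-size formulas in polynomial time, the result characterises what it can evolve exactly in this setting. The targets covered include parity, majority and every polynomial-size DNF.

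## 1. Introduction

Genetic programming searches for a program by mutating syntax trees and keeping those which perform well on a training set (Koza, 1992). Practitioners have long selected training cases to make this search easier (Gathercole & Ross, 1994). How much can be achieved by the choice of training cases alone is not well understood.

Positive runtime results for evolving Boolean functions with syntactic mutation concern very simple targets. Mambrini and Oliveto (2016) proved that a local search GP system evolves conjunctions efficiently and fails on parity. Lissovoi and Oliveto (2019) added global mutation, negated literals and unnecessary variables. Doerr, Lissovoi, and Oliveto (2023) allowed functionally complete instruction sets, still with conjunctions or disjunctions as targets. Dang, Kalkreuth, and Opris (2026) found the same contrast between conjunctions and parity for Cartesian GP. Geometric semantic GP can fit random training sets for arbitrary targets (Moraglio, Mambrini, & Manzoni, 2013), but its generalisation guarantees cover conjunctions, disjunctions and functions of constant size (Corus & Oliveto, 2024).

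Our starting point is Section 7 of Lissovoi and Oliveto (2019). It shows that linearly many well-chosen rows suffice to evolve a conjunction exactly, even in settings where the complete truth table does not. The authors ask which problems admit small training sets of this kind. They also ask which functions GP can evolve without an algorithm designed for them.

We answer the first question for their strictly elitist algorithm RLS-GP\*, assuming that $O(\log s)$ unused variables are available for a target with a formula of size $s$. The only remaining obstacle is the size of the formula. Thus, if the training set may be chosen, one generic algorithm suffices for all of non-uniform $\mathrm{NC}^1$. This includes parities, which are not evolvable under the uniform distribution (Valiant, 2009).

General results in related models rely on designing the learner. Feldman (2008) constructs mutation operators which simulate learning algorithms. Rivest and Sloan (1994) and Trimbach and Littman (2019) teach circuits in rounds, to learners which store the outcome of each round as a new attribute. Medvedev et al. (2026) learn any small circuit from a target-dependent distribution using a specially constructed neural network, and ask whether a standard network can do the same. Our theorem is a statement of the latter kind for GP. It uses an existing algorithm, a single training set and true labels, and its conclusion is exact.

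Section 2 defines the algorithm and the tools, and Section 3 states the result. Section 4 describes the tree that the algorithm will build, and Section 5 the training set that makes it do so. Section 6 contains the runtime analysis, and Section 7 discusses limitations and open problems.

## 2. Preliminaries

Programs are binary trees over $F=\{\mathrm{AND},\mathrm{OR}\}$ and $L=\{x_1,\ldots,x_n,\overline{x_1},\ldots,\overline{x_n}\}$. The HVL-Prime operator (Durrett, Neumann, & O'Reilly, 2011), in the version of Lissovoi and Oliveto (2019), applies one of three operations. All choices are uniform.

- An *insertion* picks a node $w$, a function $\circ\in F$ and a literal $\lambda\in L$, and replaces $w$ by $w\circ\lambda$.
- A *deletion* picks a leaf and replaces its parent by its sibling. Deleting the only leaf gives the empty tree.
- A *substitution* picks a leaf and replaces it by a literal from $L$.

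Mutating the empty tree gives a random literal. The order of siblings does not affect the algorithm, so "left" and "right" refer only to our descriptions.

RLS-GP\* starts from the empty tree. In each iteration it applies HVL-Prime once, and it accepts the offspring if the offspring is wrong on strictly fewer training rows. As in Section 7 of Lissovoi and Oliveto (2019), rows may be repeated and the first leaf is subject to selection. We let the empty tree compute a constant $\varepsilon\in\{0,1\}$. Their analysis corresponds to $\varepsilon=1$, and ours covers both values.

The *neutral* value $\nu(g)$ of an internal node $g$ is 1 for AND and 0 for OR. The other value is *absorbing*. A mutation *fixes* a row if it makes a wrong output right, and *breaks* it in the opposite case.

**Definition 1.** *A node is* sensitive *on a row if negating its value negates the output of the tree.*

This is the notion of path sensitisation from circuit testing (Roth, 1966). By monotonicity, a sensitive node has the same value as the output. Inserting $\lambda$ at $w$ changes an output $b$ if and only if $w$ is sensitive, the new function has neutral value $b$, and $\lambda=1-b$.

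### 2.1 Runtime Analysis Tools

Besides Chernoff bounds, we use two known results. The first is the monotone version of Spira's balancing theorem, with literals treated as variables.

**Theorem 2** (Wegener, 1983)**.** *Every tree with $s\ge2$ leaves is equivalent to a tree of depth $O(\log s)$ which uses only literals of the original tree.*

**Theorem 3** (see Janson, 2018)**.** *If $S$ is a sum of $m$ independent exponential variables of mean 1 and $0<\eta\le1$, then $\Pr(|S-m|\ge\eta m)\le2e^{-\eta^2m/4}$.*

### 2.2 Rewards and Guards

Our training sets consist of *reward rows*, of rank 1, 2 or 3, and *guard rows*, of rank 4 or 5. The number of copies of a row is one more than the total number of copies of all rows of lower rank. Hence, if a tree is right on all rows of rank at least $i$, so is every accepted offspring.

Each reward row has a designated literal, its *key*. A mutation is *blocked* if its offspring is wrong on a guard row. The next lemma reduces the analysis to insertions.

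**Lemma 4.** *Let $n\ge2$ and let $T$ be a non-empty tree which is right on all guard rows. Suppose that every unblocked insertion which fixes a reward row inserts the key of that row. Then no deletion is accepted. If an accepted substitution puts $\lambda$ at a leaf $w$, then each row it fixes is also fixed by an unblocked insertion of $\lambda$ at $w$.*

*Proof.* Suppose that the substitution fixes a row with label $b$. Inserting $\lambda$ at $w$, with the function whose absorbing value is $b$, also fixes it. Every row broken by this insertion is broken by the substitution too, so the insertion is unblocked.

An accepted deletion of $w$ fixes a reward row, say with label $b$, and has the effect of replacing $w$ by the constant $b$. Choose a literal other than the key which equals $b$ on this row. Inserting it at $w$ fixes the row, and is therefore blocked. The deletion breaks the same guard row, a contradiction. □

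## 3. Evolving Arbitrary Formulas Exactly

**Theorem 5.** *There is a constant $C$ with the following property. Let $s\ge2$ and $0<\delta\le1/2$. Let $h$ be a non-constant function of $n$ variables which is computed by a tree with at most $s$ leaves and ignores at least $C\log(s/\delta)$ of the variables. Put $N=s^C+\log(1/\delta)$.*

*Then there is a static training set of $O(n^2N^3)$ rows of the truth table of $h$ on which, with probability at least $1-\delta$, RLS-GP\* constructs a tree equal to $h$ on all $2^n$ inputs. It does so within $O(nN^2)$ iterations, and its tree has $O(N)$ leaves throughout.*

**Corollary 6.** *Let $h_n$ be a non-constant function of $n$ variables which ignores $\omega(\log n)$ of them. The following are equivalent.*

1. *The functions $h_n$ have formulas of polynomial size.*
2. *There are static training sets of polynomial size on which RLS-GP\* evolves $h_n$ exactly in polynomial time with probability $1-O(1/n)$.*

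*Proof.* For one direction apply Theorem 5 with $\delta=1/n$. For the other, the tree has at most $t$ leaves after $t$ iterations. □

For example, Theorem 5 applies to the parity and to the majority of $n-O(\log n)$ variables, the latter by Valiant (1984).

The idea of the proof is as follows. Any assignment to the ignored variables can be paired with either label. We use these variables to expose one position of a growing tree. A reward row makes one insertion at that position profitable, and similar rows with the opposite label block its competitors.

The ignored variables must eventually lose their influence, although no deletion will be accepted. We therefore grow eight subtrees, each of which computes the target on one of eight subcubes partitioning the inputs. The last mutations restrict each subtree to its own subcube. A finished subtree hides the errors of the others, so a sequence of $O(\log(s/\delta))$ extra steps delays its completion.

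## 4. The Tree to Be Evolved

### 4.1 A Normal Form for the Target

Call a variable *spare* if it is an ignored variable used in the construction below, and *proper* otherwise. We write $x$ for an assignment to the proper variables.

If a non-constant function is not a literal, and fixing one variable makes it constant, then it has the form $\kappa\circ h'$ for a literal $\kappa$ and a non-constant function $h'$ of the other variables. Repeating this for as long as possible gives

$$h=\kappa_1\circ_1(\kappa_2\circ_2(\cdots(\kappa_m\circ_m h^\circ))),\qquad 0\le m\le s.\tag{1}$$

A literal $\kappa_i$ is *decisive* on a row if its value is absorbing for $\circ_i$. Let $Q$ be the set of $x$ on which no $\kappa_i$ is decisive. Let $A$ and $B$ be the subsets of $Q$ on which $h$ is 1 and 0, respectively. A proper literal is *free* if its variable does not occur among the $\kappa_i$.

Choose $X_1\subseteq A$ with at most $2n$ points, such that every literal true somewhere on $A$ is true somewhere on $X_1$. Choose $X_0\subseteq B$ likewise.

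If $h^\circ$ is a literal, we call it $y_0$. In this *list case* no variables are spare, and only the rows of Section 5.1 are used.

Otherwise we are in the *main case*, in which every free literal takes both values on $X_0$ and on $X_1$. Here we may assume that $\circ_m$ is AND whenever $m\ge1$. Indeed, exchanging AND with OR and negating all leaves turns runs for $(h,\varepsilon)$ into runs for $(\overline h,1-\varepsilon)$.

Let $A_\ell=\{a\in A:\ell(a)=1\}$. Call a free literal $\ell$ *isolated* if it is false at some $b_\ell\in B$ such that every other proper literal false at $b_\ell$ is false somewhere on $A_\ell$. The points $b_\ell$ generalise the rows of the minimal training set of Lissovoi and Oliveto (2019).

**Lemma 7.** *In the main case, some tree of depth $O(\log s)$ whose leaves are isolated literals agrees with $h$ on $Q$.*

*Proof.* For a free literal $\ell$, let $I(\ell)$ be the set of free literals true throughout $A_\ell$. Apart from $\ell$, it contains only literals of variables on which $h$ depends, so $|I(\ell)|\le s+1$. Let $C_\ell$ be the conjunction of its isolated members. Then $C_\ell\ge\ell$ on $A$.

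We claim that $C_\ell\le\ell$ on $B$. Let $\ell$ be false at $b\in B$. Among the members of $I(\ell)$ false at $b$, choose $\lambda$ with $A_\lambda$ maximal under inclusion. It suffices to show that $\lambda$ is isolated.

Suppose first that no other free literal $\mu$ has $A_\mu=A_\lambda$. Then $b$ is a witness, since any other literal false at $b$ and true throughout $A_\lambda$ would contradict maximality.

Otherwise take such a $\mu$, and flip the variable of $\lambda$ in some $a\in A_\lambda$. The new point satisfies $\mu$ but not $\lambda$, so it lies in $B$. Every other literal false there is false at $a$, so this point is a witness.

Now fix all but the free variables in a tree for $h$, consistently with $Q$, and replace each leaf $\ell$ by $C_\ell$. By monotonicity the result is 1 on $A$ and 0 on $B$. Remove constants and apply Theorem 2. □

By duplicating subtrees we obtain a complete binary tree $\varphi$ of even depth $D=O(\log s)$, with OR at even depths and AND at odd depths. Its leaves are isolated literals, and both subtrees of its root agree with $h$ on $Q$.

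### 4.2 The Blueprint

Let $k$ be a multiple of 4, to be fixed in Section 6. We define eight trees called *units*, numbered $\alpha=0,\ldots,7$. Their internal nodes are called *gates*. The *spine* of a subtree is the path from its root to its leftmost leaf.

**Flags.** Take five spare variables $e,p_0,q_0,p_1,q_1$, and the decision tree which reads $e$ and then $p_e$ and $q_e$. Associate the units with its eight leaves. The three literals satisfied on the way to a unit are its *flags* $c_0,c_1,c_2$.

A unit is *active* on a row if all its flags are true, so exactly one unit is active. The four units with the same $c_0$ form a *side*. Units on different sides have no flag in common.

**Masks and feet.** A *mask* with flag $c$ turns a subtree $X$ into

$$X\lor(z\land\overline c)\qquad\text{or}\qquad X\land(z\lor c),$$

where $z$ is a spare variable. The bracketed part is its *pocket*, and the gate inside the pocket is its *tag*. The pocket equals $z$ if $c$ is false. It is neutral for the mask if $c$ is true or if $z$ is neutral.

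The *foot* for a literal $\ell$ is

$$\big(((y\land u)\lor v)\land\overline{c_1}\big)\lor(c_0\land\ell),$$

where $y,u,v$ are spare. It equals $\ell$ when the unit is active.

**Halves.** A *half* is obtained from $\varphi$ by replacing each leaf by its foot and placing a *chain* of masks above every node of $\varphi$. The types of the masks are chosen so that AND and OR alternate along every path. Read from the top, the flags of a chain are $c_1^6c_2^4$, where exponents denote repetition. The chain above the root is longer, with flags

$$(c_0c_0c_1c_1c_2c_2)^2\;\;c_1^{4k}\;\;c_1^6c_2^4 .$$

It starts with an OR-mask, and its first twelve masks form the *head*. Every fourth of the next $4k$ masks is called *delayed*. The delayed masks are AND-masks, numbered $1,\ldots,k$ from the top, with variables $z_j$ and tags $t_j$.

A unit is the AND of two halves. All its gates other than the tags $t_j$ are *ordinary*.

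**Variables.** The variables $z,y,u,v$ are called *private*. A *segment* consists of a chain and the gate of $\varphi$ or the foot below it. A leaf $y$ belongs to the highest segment whose subtree has it as leftmost leaf. Every other private leaf belongs to the segment containing it.

Within a half, all left-child segments at one depth of $\varphi$ share their variables, and so do all right-child segments at that depth. Apart from this sharing, all private variables are distinct. In total there are $O(k+D)$ spare variables and $O(k+2^D)$ gates.

**The list.** Let $y_\alpha$ be the leftmost leaf of unit $\alpha$. In the main case, *the list* is (1) with $h^\circ$ replaced by $y_7\lor\cdots\lor y_1\lor y_0$. In the list case it is (1) itself. Its leaves other than $y_0$ are the *list literals*. They fall into *levels*, the maximal runs with the same connective. The *blueprint* is the list with each $y_\alpha$ replaced by its unit.

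### 4.3 Intermediate Trees

A set of *present* gates, closed under taking parents, determines a partial unit: replace each maximal subtree without present gates by its leftmost leaf. The *key* of a gate is the leftmost leaf of its right child. Thus *adding* a gate means inserting its key at the leaf which stands for it.

Section 5 assigns *prerequisites* to each gate. They include its parent gate, if any. The root of unit 0 is a prerequisite of every other gate.

A *closing* is an extra flag literal $\lambda$, attached by an AND node. It may sit above a set of units inside their disjunction, or on the spine of a half above its first mask with flag $\lambda$. We require $\lambda$ to be a flag of every unit affected, and say that these units *have* the closing. Positions which differ only by rebracketing consecutive ANDs are identified.

**Definition 8.** *A* stage *is one of the following trees, with arbitrary bracketing within each level.*

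1. *A partial list, consisting of $y_0$, all levels up to some point, and a subset of the next level.*
2. *The whole list together with a set of gates which is closed under prerequisites and contains no $t_1$.*

*A* late tree *contains the whole list, all ordinary gates and possibly some closings. In each half, for some $j_0\le k+1$, the delayed pockets $j<j_0$ are single leaves $z_j$. The other delayed pockets are* open*, meaning that they are $z_j\lor c_1$ or just $c_1$. A half or unit is* complete *if all its delayed pockets are open. A late tree must also satisfy the following conditions.*

- **(L1)** *It is right on all rows of rank at least 3.*
- **(L2)** *If a unit has a closing with its $c_0$, all units on the other side are complete.*
- **(L3)** *If a unit has a closing with its $c_1$ or $c_2$, all units are complete and its partner has a closing with the partner's $c_0$.*

Here the *partner* is a fixed unit on the other side, the same for all four units of a side.

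**Lemma 9.** *Consider a half in a stage, a late tree or the blueprint, and disregard closings.*

1. *If the half is complete and all its flags are true, it computes $\varphi(x)$.*
2. *Let all its private variables be 1. If a flag is false, the half equals 1. If all flags are true and $x\in A$, every spine node of its root segment equals 1. The right subtree of the root gate of $\varphi$ equals 1 in the latter case, and also whenever $c_1$ or $c_2$ is false.*
3. *Let all its private variables be 0. Then the half equals 0, unless it is complete and all flags are true. Once all ordinary gates are present, this holds whatever the value of its leftmost leaf.*

*Proof.* In part 1, all pockets are neutral and each foot equals its literal.

In part 2, suppose that a flag is false, and follow the spine to the first OR-mask with that flag. Its pocket is 1, as are the AND-pockets above it. If the mask is absent, the spine ends in a leaf equal to 1. If instead all flags are true, then all AND-pockets and all leaves standing for missing subtrees are 1, and every foot is at least its literal. Monotonicity gives the claim. Both arguments also apply to the right subtree.

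In part 3, all OR-pockets are 0. An AND-pocket of the head with a false flag is 0, and so is the first delayed pocket unless it is open. If the mask concerned is absent, the spine ends in a leaf equal to 0. □

## 5. The Training Set

Every row is labelled by $h(x)$. To give a row with $x\in Q$ the label $b$ therefore means to choose $x\in Q$ with $h(x)=b$.

### 5.1 Rows for the List

A row with label $b$ is *plain* if $x\in Q$ and all private variables equal $b$, with at most one exception. The exception may not be $y_0$, nor any $y_\alpha$ when $b=0$. A row is *safe* if it is plain, or if $x\notin Q$ and $y_0$ equals the label.

Every stage is right on every safe row. If $x\notin Q$, consider the first level containing a decisive literal. Either such a literal is present and determines the label, or the level is unfinished and the stage outputs $y_0$. On a plain row with label 0, each unit is a leaf equal to 0 or has a half whose private variables are all 0. On a plain row with label 1, either $y_0$ is still a leaf of the list, or all units are present and one has all its private variables equal to 1. Lemma 9 covers both labels.

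Let $\Gamma$ be the top level if its connective has neutral value $\varepsilon$, and let $\Gamma=\emptyset$ otherwise. We include the following rows. In the first four items, the five flag variables are 0.

- For each proper list literal $\mu$, a reward row of rank 3 with key $\mu$. On it $\mu$ is the only decisive proper literal, and $y_0$ and all private variables are neutral for the connective of $\mu$.
- For each $\alpha\ge1$, a reward row of rank 3 with key $y_\alpha$. It has $x\in A$, the private variables of unit $\alpha$ equal to 1, and all others equal to 0. The corresponding row for $\alpha=0$ is a guard row.
- As guard rows, all plain rows with $x\in X_0\cup X_1$.
- As guard rows, for each list literal $\mu$ and each $\kappa$ in the level directly above it, the reward row of $\mu$ with $\kappa$ made decisive. These rows are safe.
- As guard rows of rank 5, for each literal $\lambda\notin\Gamma\cup\{y_0\}$, a safe row with label $\varepsilon$ and $\lambda=1-\varepsilon$.

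The rows of the last item exist. The requirement $\lambda=1-\varepsilon$ causes difficulty only if $\lambda$ is a list literal with absorbing value $1-\varepsilon$. Then $\lambda$ is not in the top level, and we also make a literal in the level directly above it decisive. All other guard rows in this paper have rank 4.

**Lemma 10.** *A stage is right on the reward row of a list literal $\mu$ if and only if it contains $\mu$. An unblocked insertion which fixes this row inserts $\mu$ and produces a stage.*

*Proof.* The first claim follows from the definitions and Lemma 9. Let $\mu$ be missing, and let $\nu$ be the neutral value of its connective.

For each literal other than $\mu$ which equals $1-\nu$ on the reward row, some plain guard row with label $\nu$ agrees with the reward row on that literal and on all present leaves. Its insertion is therefore blocked.

Now insert $\mu$ at a sensitive node. Suppose that some $\kappa$ in the level directly above $\mu$ is missing or lies below this node, or that the node belongs to a still higher level. Then the node is sensitive on the guard row for $\mu$ and $\kappa$, taking any $\kappa$ in the last case, and the insertion is blocked. Otherwise all higher levels are present and $\mu$ joins its own level. □

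Each remaining row has $x\in Q$ and is a row *for* some unit $\alpha$. Unless stated otherwise, the other units are *idle*: their private variables are 0, except that $y_0=y_\alpha$. By Lemma 9, an idle unit equals 0, with two exceptions. A complete active unit equals $h(x)$, and unit 0 equals $y_0$ while its root is absent. The two variables $p,q$ of the other side are 0 unless stated otherwise.

### 5.2 Rows for Ordinary Gates

Fix an ordinary gate $g$ of unit $\alpha$, and write $\nu=\nu(g)$. Its *working flag* is $c_1$ if $g$ is a tag with flag $c_2$, and is $c_2$ otherwise. This flag will be false on all rows for $g$. A *switch* is a mask with the working flag, or a foot gate whose right child is $u$ or $v$. We *throw* a switch by giving its variable the absorbing value.

To *set a subtree $X$ from $a$ to $b$*, give its leftmost leaf the value $a$ and walk down its spine. Throw the first two switches strictly below the root of $X$ whose absorbing value is $b$. Stop at the second one, or at the end of the spine. At every other gate on the way, give the variable $z$, $u$ or $v$ its neutral value. At a gate of $\varphi$, hold the right subtree at the neutral value. Here *holding* at $b$ means setting from $b$ to $b$. A chain entered at its top always supplies two switches, so the walk stops within it.

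The **reward row** of $g$ has rank 3, label $1-\nu$ and the key of $g$. It is defined as follows.

1. The key equals $1-\nu$. Subject to this, the flags of $\alpha$ are false, except that $c_0$ is true if $g$ is a gate $c_0\land\ell$.
2. The left child of $g$ is held at $\nu$, and its right child at $1-\nu$.
3. For each gate $P$ above $g$, consider the child of $P$ which does not lead to $g$. If it is the right child, hold it at $\nu(P)$. If it is the left child, set it from $\nu$ to $\nu(P)$.
4. If $g$ is the root of the foot for $\ell$, choose $x$ with $\ell(x)=1$. If its right child is the $v$ of that foot, choose $\ell(x)=0$. If $g$ is $c_0\land\ell$, choose $x=b_\ell$.

Children which are flag literals, $\ell$ or $c_0\land\ell$ already have their required values by items 1 and 4. Unassigned private variables are 0.

The **twins** of $g$ are guard rows with label $\nu$. They are obtained from the reward row by giving the key the value $\nu$ and letting $x$ range over $X_\nu$, with two modifications.

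- If $g$ is $c_0\land\ell$, then $x$ instead ranges over at most $n$ points of $A_\ell$ which witness that $\ell$ is isolated.
- If the right child of $g$ begins with a chain, every twin comes in two versions. One also throws the third mask of that chain, and the other the fifth. These masks lie above the thrown switches and keep the child at $\nu$.

Thus every literal other than the key which equals $1-\nu$ on the reward row also does so on some twin.

The **cut row** of $g$ is a guard row with label $\nu$. It is obtained from the reward row by keeping the key at $1-\nu$ and holding the sibling of $g$ at $\nu$, which is absorbing for their parent. There are two special cases.

- If the sibling is $\overline{c_1}$ or $c_0\land\ell$, we achieve this by making $c_1$ true, or by making $c_0$ and $\ell$ true. We then add a second cut row. It is the reward row with label $\nu$ and with the lowest mask above $g$ of absorbing value $\nu$ thrown.
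- If $g$ is the root of its unit, there is instead one cut row for each other unit $\beta$. It is the reward row with label 1 and all private variables of $\beta$ equal to 1.

These assignments never conflict. In the half containing $g$, they involve only segments on the path to $g$ and their children. At each depth these are at most two sibling segments, which share no variables. In the other half they involve only the root segment.

A subtree set from $a$ to $b$ equals $a$ until its first thrown switch is present, and $b$ afterwards. Indeed, every gate above that switch has a neutral right child. Only a foot gate could violate this, and only when $c_0$ or $c_1$ is true. Such a flag is true in two situations. If $g$ is a tag with that flag, a $c_2$-switch in its own chain is thrown first. If $g$ lies in a foot, the subtrees set in that foot lie below the gate concerned. Moreover, a switch is always found when $a\ne b$, since the subtree then contains a whole chain, or both foot switches below its root.

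The remaining **prerequisites** of $g$ are the first thrown switches of the subtrees in item 3 which are set from $\nu$ to $1-\nu$. All prerequisites are ordinary and precede $g$ in preorder, with unit 0 listed first.

**Lemma 11.** *Every stage is right on the twins and cut rows of $g$. It is right on the reward row of $g$ if and only if it contains $g$. An unblocked insertion which fixes this row adds $g$, and does so only when the whole list and all prerequisites of $g$ are present.*

*Proof.* Consider the path from the root of $\alpha$ to $g$. The leftmost leaf of each node on it equals $\nu$, and each child off the path equals $\nu$ or is neutral for its parent. Hence the value $\nu$ at any node of the path propagates to the root of the unit.

On a twin, $g$ equals $\nu$. On a cut row, a gate above $g$ does, or another unit supplies the value 1. On the reward row, the value $1-\nu$ appears when $g$ is present, and reaches the output exactly when the prerequisites are present. This proves the first two claims.

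Now let $g$ be missing. We determine the nodes which are sensitive on the reward row. None lies strictly inside an idle unit: if $\nu=1$ such a unit equals 0, and if $\nu=0$ both its halves equal 0.

A child of a gate $P$ off the path can be sensitive only if $\nu(P)=\nu$. It is then held at $\nu$, and it is a leaf, a pocket, a gate $c_0\land\ell$ or a subtree beginning with a chain. In the gate $c_0\land\ell$ both children are 0, by item 4. In a chain, both children of the first thrown switch are absorbing. So no node below these gates is sensitive.

The sensitivity of all other nodes is determined by the private variables assigned in item 3 and by the leaf at the end of the path, with one exception: the leaf $z$ of a tagged pocket can be sensitive only if its flag is false. Twins change none of these values and make no false flag true. Therefore every node sensitive on the reward row is sensitive on all twins, and inserting any literal other than the key is blocked.

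Next consider inserting the key, and suppose that $g$ has a parent gate. On the cut row, every node sensitive on the reward row remains sensitive, except for the leaf standing for $g$. When the cut row makes $c_0$ or $c_1$ true, leaves $z$ with that flag are further exceptions. They remain sensitive on the second cut row, because the lowest two masks of a chain have flag $c_2$. Hence only the addition of $g$ can be unblocked, and it fixes the row only if the prerequisites are present.

Finally let $g$ be the root of $\alpha$. If another unit $\beta$ is missing, or the insertion also suppresses the output of $\beta$, then the cut row for $\beta$ is broken. So the list is whole and the insertion is at $y_\alpha$. For $\alpha\ne0$, this leaf is sensitive only if the root of unit 0 is present. □

### 5.3 Rows for Delayed Tags

Let $t_j$ lie in the half $H$ of unit $\alpha$, and let $H'$ be the other half. Its remaining prerequisites are the root gates of $\varphi$ in both halves and, if $j<k$, the tag $t_{j+1}$ of $H$.

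Its **reward row** has rank 2, key $c_1$, label 1 and all flags of $\alpha$ true. In both halves, the leftmost leaf is 0, the mask variables of the root chain are neutral, and all other private variables are 1. As an exception, $H$ has $z_j=0$ and, if $j<k$, also $z_{j+1}=0$.

Its **twins** are guard rows obtained by making $c_1$ false and letting $x$ range over $X_0$. Each has two versions. For $i=1,2$, version $i$ throws the $i$-th OR-mask below delayed mask $j$ in $H$, and the $i$-th OR-mask with flag $c_1$ in the head of $H'$.

Its **cut row** is a guard row with label 0. It is obtained from the reward row by making $c_2$ false and throwing the last mask of the root chain of $H$.

**Lemma 12.** *Every stage is right on these guard rows. A stage or late tree is right on the reward row if and only if delayed pocket $j$ of $H$ is open. An unblocked insertion which fixes this row adds $t_j$, and does so only when its prerequisites are present.*

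*Proof.* On a twin, pocket $j$ is 0. On the cut row, the last mask of the root chain is 0. In each case the OR-pockets above and the leftmost leaf are 0, so $H$ is always 0.

On the reward row, Lemma 9 shows that $H'$ equals 1 exactly when its root gate of $\varphi$ is present. The same holds for $H$, with the additional condition that pocket $j$, and pocket $j+1$ if it exists, are open. This gives the first two claims.

Suppose that pocket $j$ is not open. By (L3), all closings are literals of $e$. They lie above the halves and have the same values on all the rows considered. Both halves of every idle unit are 0 on these rows. So it suffices to compare nodes strictly inside $\alpha$.

Such a node is sensitive on the reward row only if $H'=1$ there. In that case $H'=1$ also on the twins, through its thrown mask, and on the cut row, by Lemma 9. The sensitive nodes lie in $H$, and only $z_j$ can lie strictly below delayed mask $j$. All the others remain sensitive on the guard rows, since the masks above have neutral variables and flags are only made false.

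If $z_j$ is sensitive, the whole root chain is present, and the thrown OR-mask keeps $z_j$ sensitive on the twins. Thus the twins block every literal other than $c_1$, and the cut row blocks $c_1$ at every node other than $z_j$. □

### 5.4 Rows for Closings

For each unit $\alpha$ and each of its flags $c_i$, the **closing row** is a reward row with key $c_i$ and label 0. On it $c_i$ is the only false flag of $\alpha$, and all private variables of $\alpha$ are 1. It has rank 2 if $i=0$. If $i\ge1$ it has rank 1, and the partner of $\alpha$ also has all private variables equal to 1 and its own $c_1,c_2$ true.

We add three kinds of guard rows, all with label 1.

- The **twins** are the closing row with $c_i$ made true and $x$ ranging over $X_1$.
- On the **home rows** of $\alpha$, the unit is active and its private variables are 1.
- On the **waiting rows** of $\alpha$, its three flags are false. Its private variables are 1, except that those of the OR-masks in its two heads are 0.

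Home and waiting rows are included for all four values of the other side's variables $p,q$.

In every stage, on all rows of this subsection, $y_0=1$ and unit $\alpha$ equals 1 whenever it is present. For waiting rows this is due to the OR-mask directly below the head, and for the others it follows from Lemma 9. So every stage is right on these guard rows and wrong on the closing rows.

**Lemma 13.** *In a stage, every insertion which fixes a closing row is blocked. In a late tree, an unblocked insertion which fixes the closing row of $\alpha$ and $c_i$ gives $\alpha$ a closing with $c_i$, and preserves (L2) and (L3).*

*Proof.* Suppose that the tree is wrong on the row. Then $\alpha$ has no closing with $c_i$. Such a closing would suppress its output, and for $i\ge1$ condition (L3) would suppress that of its partner too. All other closings of $\alpha$ are true on the row.

In each half of $\alpha$, the first mask with flag $c_i$ is an OR-mask. If it is present, both its children equal 1, because the head contains a second such mask and the leftmost leaf is 1. So nothing below it is sensitive.

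By Lemma 9, the nodes of $\alpha$ not below these masks have the same values on the twins. The other units make the same contributions to the output there. Hence sensitive nodes remain sensitive on the twins, and every literal other than $c_i$ is blocked.

Now insert $c_i$ at a sensitive node. On the waiting rows this suppresses $\alpha$, since the OR-pockets of its heads are 0. It also suppresses $y_0$ if that is still a leaf of the list. If some unit on the other side is not complete, the waiting row on which that unit is active is broken. This proves the claim for stages, and gives (L2).

If the insertion affects a unit $\gamma$ of which $c_i$ is not a flag, it breaks a home row of $\gamma$ on which $c_i$ is false. So an unblocked insertion is a closing.

In particular, for $i\ge1$ it does not affect the partner. It can then fix the row only if the partner is already suppressed, which requires a closing with the partner's $c_0$. By (L2), the side of $\alpha$ is complete as well. This gives (L3). □

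## 6. Runtime Analysis

Call a missing gate *available* if the whole list and all its prerequisites are present.

**Lemma 14.** *In a stage, every accepted mutation either adds a list literal and produces a stage, or adds an available gate. Conversely, each such addition is accepted, except possibly that of a tag $t_1$.*

*Proof.* By Section 5, a stage is right on all guard rows. The reward rows on which it is right are exactly those of its list literals and gates. So an addition which produces a stage fixes one reward row and breaks nothing.

Lemmas 10–13 exclude all other insertions and verify the hypothesis of Lemma 4. It remains to exclude the substitution of a key at a leaf where its insertion is unblocked.

If the key is a list literal, the substitution fixes only one reward row, of rank 3. It removes either a literal of the same level, breaking another row of rank 3, or $y_0$, breaking a guard row.

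If the key belongs to the root of a unit, the substitution breaks the plain row with label 0 whose exception is that key.

Otherwise the key belongs to a gate $g$ with a present parent $P$. The prerequisites of $P$ are present, so $P$ and both its children are sensitive on the twins of $P$, with value $\nu(P)$. On some twin of $P$, the key of $g$ equals $\nu(g)=1-\nu(P)$. For a private key this holds because the root of a set subtree is never thrown. For a flag literal it holds because all flags are false, and for a free literal because it takes both values on $X_0$. The substitution breaks this twin. □

Say that the run *fails* if a mutation adds an available $t_1$ while an ordinary gate is missing, whether or not that mutation is accepted.

**Lemma 15.** *For a suitable $k=\Theta(D+\log(1/\delta))$, the run fails with probability at most $\delta/2$.*

*Proof.* In a stage with $M$ leaves, each available gate is added with the same probability $1/(12n(2M-1))$. So the next gate to be added is uniform among the available ones.

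Give the gates independent exponential delays of mean 1, and let a gate appear once its delay has elapsed after the appearance of its last prerequisite. By memorylessness, this yields the same distribution of orders, until the run fails or all ordinary gates are present.

Take an ordinary gate $g$ and close it under prerequisites. The resulting set contains $g$, at most two unit roots, and at most the head of the other half. Its other members are spine gates of segments on the path to $g$ and of their children. The root segment has $4k+23$ spine gates, and each of the at most $2D$ other segments has at most 14.

The set therefore has at most $4k+30D+40$ members. This is at most $4.25k$ if $k\ge120D+160$. The gate $g$ appears no later than the sum of their delays.

On the other hand, each $t_1$ ends a sequence of at least $5k$ gates, each a prerequisite of the next. The sequence runs down the root chain to the root gate of $\varphi$, and then through $t_k,\ldots,t_1$.

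By Theorem 3, a given ordinary gate appears after time $4.5k$ with probability at most $2e^{-k/272}$. A given $t_1$ appears before that time with probability at most $2e^{-k/80}$. A union bound over the $O(k+2^D)$ gates proves the lemma. □

A stage containing all ordinary gates is a late tree. From there, no order of mutations can lead the algorithm astray.

**Lemma 16.** *Starting from a late tree, RLS-GP\* visits only late trees and accepts $O(k)$ mutations. A late tree either admits an accepted insertion or computes $h$.*

*Proof.* The ranks preserve (L1), so only rows for delayed tags and closing rows can be fixed. By Lemmas 4, 12 and 13, an accepted mutation does one of the following:

- it opens the next delayed pocket of a half, by insertion or substitution;
- it inserts a closing;
- it substitutes one closing for another.

Substituting a flag $c_1$ or $c_2$ for a closing fixes only rows of rank 1, so it cannot break a row of rank 2. Hence a unit which has a closing with $c_0$ always keeps one, and (L2) and (L3) persist.

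At most $16k$ mutations open a pocket, and at most eight give some unit its first closing with $c_0$. Every other accepted mutation reduces the number of wrong rows of rank 1. This number is at most 16, and only those eight mutations can increase it. So $O(k)$ mutations are accepted.

Suppose that some half is not complete, and add its next tag. This fixes a reward row and can only increase outputs. It changes no output on a closing row. The offspring is pointwise at most the blueprint, and the blueprint is right on all rows with label 0 and rank at least 3. Indeed, the evaluations in Section 5 apply to it unchanged, except that an idle active unit now gives $h(x)=0$. So no row is broken, and the insertion is accepted.

Now let all units be complete. With any closings, the active unit computes $h$ on $Q$, so adding a closing breaks no row. If a closing row of rank 2 is wrong, a closing on top of a half of its unit fixes it. Once all those rows are right, the same is true of the closing rows of rank 1.

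Finally, if all closing rows are right, every unit has a closing with each of its flags. Consider any input and any inactive unit, and let $c_i$ be its first false flag. The masks above its closing with $c_i$ have earlier flags, so their pockets are neutral. The unit therefore contributes 0. The active unit contributes $\varphi(x)$, and by (1) the tree computes $h$. □

*Proof of Theorem 5.* We first show that the algorithm reaches a stage. Suppose that its tree is empty, or consists of distinct literals of $\Gamma$ joined by the function with neutral value $\varepsilon$. Such a tree is right on all rows with label $\varepsilon$.

An accepted mutation must therefore fix a row with label $1-\varepsilon$ and keep all rows of rank 5 right. It can only introduce a new literal of $\Gamma\cup\{y_0\}$: as the first leaf, by substitution, or by insertion with that same function. The result is another tree of this kind or a stage.

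Adding $y_0$ in this way is always accepted. The offspring is right on all guard rows, whereas the parent is wrong on a guard row with label $1-\varepsilon$ on which all of $\Gamma$ is neutral. Each iteration therefore reaches a stage with probability at least $1/(12n)$.

By Lemma 14, the algorithm then completes the list. In the list case, this tree computes $h$. In the main case, the first missing ordinary gate in preorder is always available. Unless the run fails, it therefore reaches a late tree, and by Lemma 16 it goes on to a tree which computes $h$. That tree has no training error and is never replaced.

Choose $k$ as in Lemma 15. For a large enough $C$, the construction uses at most $C\log(s/\delta)$ spare variables, and $s^2+k+2^D=O(N)$. A run which does not fail takes $O(N)$ steps, counting the arrival at the first stage as one, and its trees have $O(N)$ leaves.

Until it succeeds or fails, each iteration makes a step with probability $\Omega(1/(nN))$. Since $N\ge\log(1/\delta)$, a Chernoff bound shows that $O(nN^2)$ iterations suffice, except with probability $\delta/2$. Together with Lemma 15, this gives success probability at least $1-\delta$.

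Before repetition, ranks 1 to 5 contain $O(1)$, $O(N)$, $O(N)$, $O(nN)$ and $O(n)$ rows, respectively. If these numbers are $r_1,\ldots,r_5$, the training set has $\prod_i(1+r_i)-1=O(n^2N^3)$ rows. □

## 7. Conclusion

We have shown that small training sets which lead to exact solutions are not peculiar to conjunctions. Given logarithmically many unused variables, RLS-GP\* can evolve every non-constant function which it can represent in polynomial space. Table 1 compares this with earlier guarantees of exact evolution.

| Target | Algorithm | Training set | Source |
|---|---|---|---|
| Conjunction of all variables | RLS-GP, RLS-GP\* | all $2^n$ rows | Mambrini and Oliveto (2016) |
| Conjunction of a subset | RLS-GP, RLS-GP\* | $n$ chosen rows | Lissovoi and Oliveto (2019) |
| Conjunction or disjunction | RLS-GP with size limit and subtree deletion | all $2^n$ rows | Doerr et al. (2023) |
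| Conjunction of all variables | Cartesian GP | all $2^n$ rows | Dang et al. (2026) |
| Any non-constant polynomial-size formula, with $O(\log n)$ unused variables | RLS-GP\* | $\mathrm{poly}(n)$ chosen rows | Theorem 5 |

Table 1: Targets evolved exactly in polynomially many iterations.

Theorem 5 is an existence result, and its training set depends on the target. No method which only queries the target can find such sets efficiently in general, since it would have to locate a positive row of an unknown conjunction of literals. Which classes allow practical subset selection methods to find them remains open.

The proof also relies on strict selection, single mutations and selection of the first leaf. If the first leaf is accepted unconditionally, the theorem still applies to runs which start with $y_0$. The success probability per run is then at least $(1-\delta)/(2n)$.

We do not know whether the result extends to the non-strict RLS-GP or to the $(1+1)$ GP, where neutral changes can alter the tree under construction. Nor do we know whether the unused variables are necessary. The parity of all $n$ variables is a natural test case.
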